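\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Xp}{\mbox{\boldmath $X$}}

\title{Consistency of the Lempel-Ziv Entropy Estimators:\\
A Short Proof from One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Gao, Kontoyiannis and Bienenstock on the consistency of four entropy estimators based on Lempel-Ziv (LZ) match-lengths.

{\em Methodology.} The logarithm of the window length is bounded above and below by two code lengths, evaluated at the match-length. The error is controlled by one integrable random variable, the same for all windows. This inequality gives the limit of the match-lengths and both of the integrability estimates that were previously proved separately.

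{\em Theory.} Two of the estimators converge to the entropy rate for every finite-valued, stationary and ergodic process, and the other two do so under the Doeblin condition. The sliding-window estimators converge uniformly in the number of matches. The only limit theorems used are Birkhoff's ergodic theorem and the formula for the entropy rate as a conditional entropy given the past.
\end{abstract}

\noindent
{\bf Keywords. } Entropy estimation, Lempel-Ziv coding, match-lengths, recurrence times, ergodic theorem

\section{Introduction}

The entropy rate $H$ of a stationary and ergodic process can be read off from the repetitions in a single realization. The longest string that starts at a given position and also starts at one of the preceding $n$ positions has length about $(\log n)/H$. This was proved in probability by Wyner and Ziv \cite{wz} and with probability one by Ornstein and Weiss \cite{ow}. Practical estimators average over many positions. Kontoyiannis, Algoet, Suhov and Wyner \cite{kasw} averaged the match-lengths and proved consistency under a Doeblin condition. Gao, Kontoyiannis and Bienenstock \cite{gkb} averaged their reciprocals and showed that the condition is then unnecessary. Theorem~2.1 of \cite{gkb}, which covers both kinds of estimator, is the subject of this note.

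The existing proof has several separate parts. It starts from the Ornstein-Weiss theorem. The shortest derivation of that theorem known to us is by Kontoyiannis \cite{k98}, in the form given by D\k{e}bowski \cite[Theorem~9.12]{dbook}\cite[Section~2]{drep}. It combines two moment bounds for recurrence times with the Borel-Cantelli lemma and the Shannon-McMillan-Breiman theorem. Averaging is then done by Maker's ergodic theorem \cite{maker}, which needs an integrable dominating function. One such function is obtained in \cite{kasw} for the match-lengths, and another in \cite{gkb}, by a different computation, for their reciprocals. Finally, four ways of passing to the limit are examined in turn.

Our observation is that the two moment bounds behind the Ornstein-Weiss theorem already contain both dominating functions. The Borel-Cantelli lemma discards this information, because it gives inequalities that hold only from some uncontrolled point on. If the moment bounds are instead summed, they give an inequality that holds for {\em every} window length, with an {\em integrable} error.

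Section~\ref{s:H} fixes the notation and defines two code lengths. Section~\ref{s:lz} describes the estimators and states the theorem. Section~\ref{s:proof} contains the whole proof, and Section~\ref{s:concl} compares it with the earlier one.

The individual devices are not ours. The first moment bound is one half of Kac's lemma \cite{kac}, which was applied to match-lengths in \cite{wz}. The second is due to Kontoyiannis \cite{k98}, and we use the harmonic-sum form of \cite[Lemma~2]{drep}. Comparing Markov approximations with conditioning on the infinite past is the method of Algoet and Cover \cite{ac}, and mixing over the Markov order is familiar from universal coding \cite{ryabko}. The averaging step is the usual proof of Maker's theorem, first used for these estimators in \cite{kasw}. All of these steps are proved below. What we contribute is their combination in Lemma~\ref{lem}, and the derivation of both consistency results from it.

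\section{The Estimators and Their Consistency}

\subsection{Entropy Rate and Two Code Lengths}
\label{s:H}

Let $\Xp=\{X_i\,;\,i\in\mathbb{Z}\}$ be a stationary and ergodic process with values in a finite set $A$ of size $\alpha$, and let $H$ be its entropy rate. We write $X_i^j=(X_i,\ldots,X_j)$, and $p(w\,|\,X_{-\infty}^0)=\Pr\{X_1^m=w\,|\,X_{-\infty}^0\}$ for $w\in A^m$, with the same notation at other time origins. Logarithms are to base 2, and relations between random variables hold with probability one.

We take two textbook facts as given. The first is the ergodic theorem \cite[Theorem~I.3.1]{shields}: if $Y_i$ is a fixed measurable function of the process shifted by $i$, and $E|Y_1|<\infty$, then $\frac1k\sum_{i=1}^kY_i\to E(Y_1)$. The second is the formula
\begin{equation}
H=\lim_{d\to\infty}H(X_{d+1}\,|\,X_1^d)=E\big[-\log p(X_1\,|\,X_{-\infty}^0)\big],
\label{e:H}
\end{equation}
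whose last equality is a consequence of martingale convergence; see \cite{ac} or \cite[Section~16.8]{ct}.

The first code length uses the entire past. Put $I_0=0$ and
\begin{equation}
I_m=-\log p(X_1^m\,|\,X_{-\infty}^0)=\sum_{t=1}^m-\log p(X_t\,|\,X_{-\infty}^{t-1}).
\label{e:chain}
\end{equation}
The second uses no past. For $d\geq1$, let $q_d$ be the law of a sequence whose first $d$ symbols are independent and uniform, and whose later symbols follow the order-$d$ transition probabilities $\Pr\{X_{d+1}=a\,|\,X_1^d=u\}$ (taken to be uniform if $u$ has probability zero). The mixture $q=\sum_{d\geq1}2^{-d}q_d$ is a probability distribution on each $A^m$, and we put
\[
J_m=-\log q(X_1^m).
\]
These code lengths satisfy
\begin{equation}
\lim_{m\to\infty}\frac{I_m}{m}=H,\qquad
\limsup_{m\to\infty}\frac{J_m}{m}\leq H,\qquad
J_m\leq m\log(2\alpha).
\label{e:IJ}
\end{equation}
The first relation is the ergodic theorem applied to (\ref{e:chain}). For the other two, note that $J_m\leq d-\log q_d(X_1^m)$ for every $d$. For fixed $d$, the ergodic theorem gives $-\frac1m\log q_d(X_1^m)\to H(X_{d+1}\,|\,X_1^d)$, and letting $d\to\infty$ gives the second relation. Taking $d=m$ gives the third.

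\subsection{The Lempel-Ziv Estimators}
\label{s:lz}

The match-length at position $i$, for a window of length $n$, is
\[
L_i^n=1+\max\big\{0\leq m\leq n\,:\,X_i^{i+m-1}=X_{i-j}^{i-j+m-1}\mbox{ for some }1\leq j\leq n\big\}.
\]
For $n\geq2$ and $k\geq1$, the sliding-window and increasing-window estimators of \cite{kasw} are
\[
\hat H_{n,k}=\Big[\frac1k\sum_{i=1}^k\frac{L_i^n}{\log n}\Big]^{-1},
\qquad
\hat H_n=\Big[\frac1n\sum_{i=2}^n\frac{L_i^i}{\log i}\Big]^{-1},
\]
and those of \cite{gkb} are
\[
\tilde H_{n,k}=\frac1k\sum_{i=1}^k\frac{\log n}{L_i^n},
\qquad
\tilde H_n=\frac1n\sum_{i=2}^n\frac{\log i}{L_i^i}.
\]
For the first pair, the following assumption is made.

\begin{quote}
{\bf Doeblin Condition (DC). }
For some integer $r\geq1$ and some $\beta>0$, every $a\in A$ satisfies $\Pr\{X_r=a\,|\,X_{-\infty}^0\}>\beta$ with probability one.
\end{quote}

\begin{theorem}
\label{thm}
{\sc [Consistency; Gao, Kontoyiannis and Bienenstock]}
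\begin{itemize}
\item[{\em (i)}] For every data string and all $n\geq2$, $k\geq1$,
\[
\hat H_{n,k}\leq\tilde H_{n,k}
\quad\mbox{and}\quad
\Big(\frac{n-1}{n}\Big)^2\hat H_n\leq\tilde H_n.
\]
\item[{\em (ii)}] If $\Xp$ is finite-valued, stationary and ergodic, and satisfies {\em (DC)}, then with probability one,
\[
\sup_{k\geq1}|\hat H_{n,k}-H|\to0
\quad\mbox{and}\quad
\hat H_n\to H,\qquad\mbox{as }n\to\infty.
\]
\item[{\em (iii)}] If $\Xp$ is any finite-valued, stationary and ergodic process, then with probability one,
\[
\sup_{k\geq1}|\tilde H_{n,k}-H|\to0
\quad\mbox{and}\quad
\tilde H_n\to H,\qquad\mbox{as }n\to\infty.
\]
\end{itemize}
\end{theorem}

The wording differs from that of \cite{gkb} in two ways.
\begin{enumerate}
\item
Uniformity in $k$ covers all four limiting regimes listed there. This is immediate when $n=n_k\to\infty$, when $k=k_n\to\infty$, when $k$ stays bounded, and when $n\to\infty$ first. When $k\to\infty$ first, the inner limit exists by the ergodic theorem, since $1\leq L_i^n\leq n+1$. Its distance from $H$ is at most the supremum in the theorem.
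\item
The second inequality in (i) is printed in \cite{gkb} without the factor $((n-1)/n)^2$. This is a slip in normalization, since $\hat H_2=4\tilde H_2$ for every string. If the two sums are divided by their number of terms, $n-1$, then our inequality becomes exactly $\hat H_n\leq\tilde H_n$. Parts (ii) and (iii) are unaffected.
\end{enumerate}

\subsection{Proof of Consistency}
\label{s:proof}

{\bf Proof of Theorem~\ref{thm}. }
{\sc Part} (i). By the Cauchy-Schwarz inequality, any $s$ positive numbers satisfy $(\sum a_i)(\sum1/a_i)\geq s^2$. Apply this to the $k$ numbers $L_i^n/\log n$, and to the $n-1$ numbers $L_i^i/\log i$.

\medskip

\noindent
{\sc Parts} (ii) and (iii). When $\alpha=1$ we have $H=0$, and (ii) follows from (i) and (iii). So in proving (ii) we may assume $\alpha\geq2$.

Write $\ell=L_1^n$. Lemma~\ref{lem} below provides a random variable $Z\geq1$, with $E(Z)<\infty$, such that for all $n$,
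\begin{equation}
I_{\ell-1}-3\log\ell-\log Z\;\leq\;\log n\;\leq\;J_\ell+3\log\ell+\log Z.
\label{e:main}
\end{equation}

{\em Convergence and domination.} Since $J_\ell\leq\ell\log(2\alpha)$ and $\log\ell\leq\ell$, the upper bound gives
\begin{equation}
\frac{\log n}{\ell}\leq\log(2\alpha)+3+\log Z.
\label{e:dom1}
\end{equation}
In particular, $\ell\to\infty$ as $n\to\infty$. Dividing (\ref{e:main}) by $\ell$ and using (\ref{e:IJ}), we obtain
\begin{equation}
\frac{\log n}{\ell}\to H.
\label{e:lim}
\end{equation}

Under (DC), no value of $X_r$ has conditional probability above $1-\beta$, so $I_r\geq\gamma$, where $\gamma=-\log(1-\beta)>0$. By stationarity, any $r$ consecutive terms in (\ref{e:chain}) sum to at least $\gamma$, and so $I_m\geq\gamma\lfloor m/r\rfloor$. Hence $H>0$, and there are constants $c,C>0$ with $I_{m-1}-3\log m\geq cm-C$ for all $m\geq1$. For $n\geq2$, the lower bound in (\ref{e:main}) then gives
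\begin{equation}
\frac{\ell}{\log n}\leq\frac{1+C+\log Z}{c}.
\label{e:dom2}
\end{equation}

{\em Averaging.} For (iii), put $f_{n,i}=(\log n)/L_i^n$ and $h=H$. For (ii), put $f_{n,i}=L_i^n/\log n$ and $h=1/H$. In both cases let
\[
G_{N,i}=\sup_{n\geq N}|f_{n,i}-h|,\qquad N\geq2.
\]
By (\ref{e:lim}) and stationarity, $G_{N,i}\to0$ as $N\to\infty$, for each $i$. The right-hand sides of (\ref{e:dom1}) and (\ref{e:dom2}) are integrable, so $E(G_{N,1})\to0$ by dominated convergence.

Given $\epsilon>0$, choose $N$ with $E(G_{N,1})<\epsilon$. By the ergodic theorem there is a finite random $K$ such that $\frac1k\sum_{i=1}^kG_{N,i}<\epsilon$ for all $k\geq K$. Therefore, for $n\geq N$,
\[
\sup_{k\geq1}\frac1k\sum_{i=1}^k|f_{n,i}-h|\;\leq\;\epsilon+\sum_{i=1}^KG_{n,i},
\]
and, for $n\geq\max\{N,K\}$,
\[
\frac1n\sum_{i=2}^n|f_{i,i}-h|\;\leq\;\epsilon+\frac1n\sum_{i=2}^N|f_{i,i}-h|.
\]
Both right-hand sides tend to $\epsilon$ as $n\to\infty$. Letting $\epsilon\to0$ along a sequence shows that both left-hand sides tend to zero. This proves (iii). Taking reciprocals proves (ii), since there $0<h<\infty$.
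\hfill$\Box$

\begin{lemma}
\label{lem}
There is a random variable $Z\geq1$ with $E(Z)<\infty$ such that, with probability one, {\em (\ref{e:main})} holds for all $n\geq1$, where $\ell=L_1^n$.
\end{lemma}

\noindent
{\bf Proof. }
For $m\geq1$, let $R_m=\inf\{j\geq1:X_{1-j}^{m-j}=X_1^m\}$ be the recurrence time of $X_1^m$.

First fix a word $w\in A^m$. The event $\{X_1^m=w,\,R_m\geq j\}$, shifted by $j-1$, says that $j$ is the first positive position at which $w$ starts. These shifted events are disjoint, so by stationarity,
\[
E\big[R_m\,;\,X_1^m=w\big]=\sum_{j\geq1}\Pr\{X_1^m=w,\,R_m\geq j\}\leq1.
\]
Multiplying by $q(w)$ and summing over $w$ gives
\begin{equation}
E\big[R_m2^{-J_m}\big]\leq1.
\label{e:m1}
\end{equation}

Next fix the past $X_{-\infty}^0$, and let $\rho(w)$ be the value taken by $R_m$ when $X_1^m=w$. If $R_m=j$, the equations $X_t=X_{t-j}$, $t=1,\ldots,m$, determine $X_1^m$ recursively from the past. So $\rho$ takes each finite value at most once, and
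\begin{equation}
E\Big[\frac{2^{I_m}}{R_m}\,\Big|\,X_{-\infty}^0\Big]
\leq\sum_{w\in A^m}\frac1{\rho(w)}
\leq\sum_{j=1}^{\alpha^m}\frac1j
\leq1+m\ln\alpha.
\label{e:m2}
\end{equation}

By (\ref{e:m1}) and (\ref{e:m2}), the random variable
\[
Z=1+\sum_{m\geq1}\Big(\frac{R_m2^{-J_m}}{m^2}+\frac{2^{I_m}}{m^3R_m}\Big)
\]
has finite mean, and every term of the sum is at most $Z$. The definition of $\ell$ shows that either $R_\ell>n$ or $\ell=n+1$. In both cases,
\[
n\leq\ell R_\ell\leq Z\ell^3\,2^{J_\ell}.
\]
It also shows that $R_{\ell-1}\leq n$ when $\ell\geq2$, and so
\[
2^{I_{\ell-1}}\leq Z\ell^3n.
\]
For $\ell=1$ this last bound holds because $I_0=0$ and $Z\geq1$. Taking logarithms gives (\ref{e:main}).
\hfill$\Box$

\section{Summary and Concluding Remarks}
\label{s:concl}

{\em Methodology.} The argument consists of one lemma and one averaging step. They replace the parts of the earlier proof as follows.
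\begin{itemize}
\item[(i)]
The Ornstein-Weiss theorem is not assumed. It is (\ref{e:lim}), obtained by dividing (\ref{e:main}) by $\ell$. Neither the Shannon-McMillan-Breiman theorem nor the Borel-Cantelli lemma is used.
\item[(ii)]
The integrability estimates of \cite{gkb} and \cite{kasw} become (\ref{e:dom1}) and (\ref{e:dom2}). They are the two sides of (\ref{e:main}), and they need no tail estimates of their own.
\item[(iii)]
One averaging step serves all four estimators and all four limiting regimes.
\end{itemize}

\noindent
{\em Theory.} Inequality (\ref{e:main}) also explains why only one pair of estimators requires an extra hypothesis. Dominating $(\log n)/L_1^n$ calls for a linear upper bound on $J_m$, which a finite alphabet always supplies. Dominating $L_1^n/\log n$ calls for a linear lower bound on $I_m$, and this is the only use made of (DC). The proof of part (ii) therefore applies to any finite-valued, stationary and ergodic process with $I_m\geq am-b$ for some constants $a,b>0$, which is the finite-energy condition of Shields \cite{shields97}.

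\begin{thebibliography}{99}

\bibitem{ac}
P.H. Algoet and T.M. Cover.
A sandwich proof of the Shannon-McMillan-Breiman theorem.
{\em Ann. Probab.}, 16:899--909, 1988.

\bibitem{ct}
T.M. Cover and J.A. Thomas.
{\em Elements of Information Theory}, second edition. Wiley, 2006.

\bibitem{dbook}
\L. D\k{e}bowski.
{\em Information Theory Meets Power Laws: Stochastic Processes and Language Models}. Wiley, 2021.

\bibitem{drep}
\L. D\k{e}bowski.
Repetition and recurrence times: Dual statements and short memory conditions.
arXiv:2306.14703.

\bibitem{gkb}
Y. Gao, I. Kontoyiannis, and E. Bienenstock.
Estimating the entropy of binary time series: Methodology, some theory and a simulation study.
{\em Entropy}, 10:71--99, 2008. arXiv:0802.4363.

\bibitem{kac}
M. Kac.
On the notion of recurrence in discrete stochastic processes.
{\em Bull. Amer. Math. Soc.}, 53:1002--1010, 1947.

\bibitem{k98}
I. Kontoyiannis.
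Asymptotic recurrence and waiting times for stationary processes.
{\em J. Theoret. Probab.}, 11:795--811, 1998.

\bibitem{kasw}
I. Kontoyiannis, P.H. Algoet, Yu.M. Suhov, and A.J. Wyner.
Nonparametric entropy estimation for stationary processes and random fields, with applications to English text.
{\em IEEE Trans. Inform. Theory}, 44:1319--1327, 1998.

\bibitem{maker}
P.T. Maker.
The ergodic theorem for a sequence of functions.
{\em Duke Math. J.}, 6:27--30, 1940.

\bibitem{ow}
D.S. Ornstein and B. Weiss.
Entropy and data compression schemes.
{\em IEEE Trans. Inform. Theory}, 39:78--83, 1993.

\bibitem{ryabko}
B.Ya. Ryabko.
Twice-universal coding.
{\em Problems Inform. Transmission}, 20:173--177, 1984.

\bibitem{shields}
P.C. Shields.
{\em The Ergodic Theory of Discrete Sample Paths}. American Mathematical Society, 1996.

\bibitem{shields97}
P.C. Shields.
String matching bounds via coding.
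{\em Ann. Probab.}, 25:329--336, 1997.

\bibitem{wz}
A.D. Wyner and J. Ziv.
Some asymptotic properties of the entropy of a stationary ergodic data source with applications to data compression.
{\em IEEE Trans. Inform. Theory}, 35:1250--1258, 1989.

\end{thebibliography}

\end{document}
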